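# A Complete Separation of the Criteria for Co-learning Minimal Programs in Kolmogorov Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Kinber and Wiehagen [8] compared several ways of learning and co-learning minimal programs. They separated all but one pair of their criteria in every Kolmogorov numbering, and conjectured that the remaining pair, **MinCoAll** and **MinCoSuper**, is always separated too. We prove this conjecture. In every Kolmogorov numbering an infinite hierarchy lies between the two criteria: a learner allowed to leave $k+1$ correct programs unerased can do more than one allowed to leave $k$. The separation persists if the second learner works in any prescribed Gödel numbering. We also determine exactly which separations have a witness independent of the numberings. Within the hierarchy none does. Every other separation is witnessed by a single class, which meets one criterion in all Kolmogorov numberings and fails the other in all Gödel numberings.

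## 1 Introduction

Co-learning was introduced by Freivalds, Karpinski and Smith [5]. A co-learner reads the values of a recursive function and erases programs, and it succeeds if a single, correct program survives. Jain, Kinber and Wiehagen [8] studied the case in which the minimal program has to survive. It may have to be the only survivor (**MinCoAll**), or other correct programs may survive with it (**MinCoSuper**). They compared these criteria with learning the minimal program by increasing conjectures (**MinIncEx**) and by decreasing conjectures (**MinDecEx**).

Such comparisons depend on the numbering. Freivalds [2] constructed a Gödel numbering in which minimal programs can be learned only for finite classes, and there all the criteria coincide. Kolmogorov numberings behave better. Each of them admits an infinite class whose minimal programs can be learned without mind changes [3], and Jain [6] found an infinite class whose minimal programs can be learned in all of them. Freivalds and Jain [4] proved separations that hold in every Kolmogorov numbering. The main result of [8] is that its criteria are pairwise different in every Kolmogorov numbering, with one possible exception.

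Three questions about these separations were left open in [8]. The first is whether the exceptional pair, **MinCoAll** and **MinCoSuper**, differs in every Kolmogorov numbering. This was proved for one numbering and conjectured for all. The second is whether one class can witness a separation in all Kolmogorov numberings at once. This was obtained only for separations from **MinDecEx**. The third is whether a class can be in **MinIncEx** for some Kolmogorov numbering and outside **MinCoSuper** for every Gödel numbering. We know of no earlier answers. (The subject is continued in the journal article [7], of which we could consult only the abstract. Our comparisons are with [8].)

We answer all three questions. The conjecture holds, and it is the first step of a hierarchy that counts the surviving programs. The third question has a positive answer, with one class serving for all Kolmogorov numberings. The second has a positive answer for every separation of [8] except the conjectured one, for which the answer is negative. Finally, we construct a Kolmogorov numbering which shows that the hierarchy theorem is sharp. In it the finite levels exhaust **MinCoSuper**, and every class in **MinCoSuper** belongs to **MinCoAll** for some Kolmogorov numbering.

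## 2 Preliminaries

### 2.1 Notation

We mostly keep the notation of [8]. $N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, and $\mathcal R$ is the set of total recursive functions. Intervals consist of natural numbers.

A *segment* is a finite sequence of numbers, and $f[x]=(f(0),\dots,f(x-1))$. We write $\sigma\subseteq g$ if the segment or partial function $g$ extends $\sigma$. Juxtaposition denotes concatenation, $|\sigma|$ is the length of $\sigma$, and $\sigma^-$ is $\sigma$ without its last entry. Two segments are *comparable* if one extends the other. An *antichain* is a set of pairwise incomparable segments. The *width* of a set of segments is the supremum of the sizes of its antichains.

A *numbering* $\psi$ is a uniformly partial recursive sequence $\psi_0,\psi_1,\dots$. We put $\mathrm{Progs}_\psi(f)=\{q\mid\psi_q=f\}$, and $\mathrm{MinProg}_\psi(f)$ is the least element of this set. A recursive function $h$ *reduces* $\tau$ to $\psi$ if $\tau_p=\psi_{h(p)}$ for all $p$. We call $\psi$ a *Gödel numbering* if every numbering can be reduced to it. We call it a *Kolmogorov numbering* if the reduction can always be chosen with $h(p)\le\max(cp,c)$ for some constant $c$. Throughout, $\varphi$ is a fixed Kolmogorov numbering.

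### 2.2 Criteria of Inference

A *machine* is a total recursive map from segments to $N\cup\{?\}$. For each criterion $\mathbf I$ below, $\mathbf I_\psi(\mathbf M)$ is the set of functions that $\mathbf M$ $\mathbf I_\psi$-identifies. $\mathbf I_\psi$ is the collection of classes contained in some $\mathbf I_\psi(\mathbf M)$. In the definitions, $f\in\mathcal R$ is assumed to have a $\psi$-program.

**Definition 1** [2] $\mathbf M$ $\mathbf{MinEx}_\psi$-*identifies* $f$ if $\mathbf M(f[x])=\mathrm{MinProg}_\psi(f)$ for almost all $x$. If, in addition, it outputs no other number on $f$, then it $\mathbf{MinFin}_\psi$-*identifies* $f$.

**Definition 2** [8] $\mathbf M$ $\mathbf{MinIncEx}_\psi$-*identifies* $f$ if it $\mathbf{MinEx}_\psi$-identifies $f$ and the numbers it outputs on $f$ form a nondecreasing sequence. $\mathbf{MinDecEx}_\psi$ is defined likewise, with a nonincreasing sequence.

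## 3 Definitions of Co-learning

The outputs of a co-learner are regarded as erased. Let $\mathrm{ProgSet}(\mathbf M,\sigma)$ be the set of numbers that $\mathbf M$ outputs on segments $\sigma'\subseteq\sigma$, and let
$$\mathrm{Left}(\mathbf M,\sigma)=N-\mathrm{ProgSet}(\mathbf M,\sigma).$$
We use the same notation with a total function in place of $\sigma$.

**Definition 3** [8] $\mathbf M$ $\mathbf{MinCoSuper}_\psi$-*identifies* $f$ if
$$\mathrm{MinProg}_\psi(f)\in\mathrm{Left}(\mathbf M,f)\subseteq\mathrm{Progs}_\psi(f).$$
It $\mathbf{MinCoAll}_\psi$-*identifies* $f$ if $\mathrm{Left}(\mathbf M,f)=\{\mathrm{MinProg}_\psi(f)\}$.

Counting the survivors gives intermediate criteria.

**Definition 4** Let $k\ge1$. $\mathbf M$ $\mathbf{MinCoSuper}^k_\psi$-*identifies* $f$ if it $\mathbf{MinCoSuper}_\psi$-identifies $f$ and $\mathrm{card}(\mathrm{Left}(\mathbf M,f))\le k$.

Thus $\mathbf{MinCoSuper}^1$ is $\mathbf{MinCoAll}$. We call the criteria of Definitions 3 and 4 the *erasing criteria*.

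Co-learners will be described by erasing rules. Given an r.e. set $V$ of pairs $(\sigma,q)$, one effectively obtains a machine with
$$\mathrm{ProgSet}(\mathbf M,f)=\{q\mid(\exists\sigma\subseteq f)\,[(\sigma,q)\in V]\}.$$
On $f[x]$ it enumerates $V$ for $x$ steps and outputs the least applicable $q$ that it has not yet output, if there is one. Applying this to all r.e. sets gives an effective list $\mathbf M_1,\mathbf M_2,\dots$ such that every machine has the same sets $\mathrm{ProgSet}(\cdot,f)$ as some $\mathbf M_j$.

## 4 Results

Let $\preceq$ be the partial order on criteria generated by the two chains
$$\mathbf{MinFin}\prec\mathbf{MinCoAll}\prec\mathbf{MinCoSuper}^2\prec\mathbf{MinCoSuper}^3\prec\cdots\prec\mathbf{MinCoSuper}\prec\mathbf{MinIncEx}\prec\mathbf{MinEx},$$
$$\mathbf{MinFin}\prec\mathbf{MinDecEx}\prec\mathbf{MinEx}.$$
Propositions 2 and 3 of [8], together with Definition 4, give the following.

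**Proposition 1** *If $\mathbf I\preceq\mathbf J$, then $\mathbf I_\psi\subseteq\mathbf J_\psi$ for every numbering $\psi$.*

The criterion **MinCoSub** of [8] is shown there to equal **MinIncEx**, so it needs no separate treatment. Our main theorem covers every pair to which Proposition 1 does not apply.

**Theorem 1** *Suppose $\mathbf I\not\preceq\mathbf J$.*

(a) *$\mathbf I_\psi-\mathbf J_\eta\neq\emptyset$ for every Kolmogorov numbering $\psi$ and every Gödel numbering $\eta$.*

(b) *If $\mathbf I$ and $\mathbf J$ are not both erasing criteria, then a single class lies in $\mathbf I_\psi-\mathbf J_\eta$ for all such $\psi$ and $\eta$.*

(c) *If both are erasing criteria, then neither dependence can be removed. For no Kolmogorov $\eta$ does one class lie in $\mathbf I_\psi-\mathbf J_\eta$ for all Kolmogorov $\psi$. For some Kolmogorov $\psi$, no class lies in $\mathbf I_\psi-\mathbf J_\eta$ for all Kolmogorov $\eta$.*

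PROOF. By Proposition 1, it suffices to prove (b) for the pairs $(\mathbf{MinCoAll},\mathbf{MinDecEx})$, $(\mathbf{MinIncEx},\mathbf{MinCoSuper})$ and $(\mathbf{MinDecEx},\mathbf{MinIncEx})$. These are Theorems 3, 4 and 5. The cases of (a) not covered by (b) follow from Theorem 2. Part (c) follows from Theorems 7 and 6. ■

### 4.1 A Hierarchy in Every Kolmogorov Numbering

**Theorem 2** *For every Kolmogorov numbering $\psi$, every Gödel numbering $\eta$ and every $k\geq1$,*
$$\mathbf{MinCoSuper}^{k+1}_\psi-\mathbf{MinCoSuper}^k_\eta\neq\emptyset.$$

As in [8], we use a device of Freivalds [3]: for most functions in a large family only boundedly many small programs are plausible, so finitely many learners can try all the possibilities. The additional difficulty here is that the extra programs kept by a learner must be *total*, and we do not control $\psi$. We therefore build one function with programs of $k+1$ different sizes, and let a small program advance only after a suitable larger $\psi$-program has done so.

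PROOF. Fix $\psi$, $\eta$ and $k$. We construct a numbering $\tau$ and a family of learners.

*Parameters.* The numbers $0,\dots,k$ are called *levels*. For $d\ge1$ define, successively for $t=0,\dots,k$,
$$m_t=1+(k+1)\sum_{u<t}a_u,\qquad w_t=d\Big(1+\sum_{u\le t}m_u\Big),\qquad a_t=(k+2)w_t .$$
A *slot* of level $t$ is a pair $(t,a)$ with $a<a_t$. A *guess* is a tuple $r=(r_0,\dots,r_k)$ with $r_t<a_t$ for all $t$. A *role* is an element of $\{0,\dots,k,*\}$.

An *instance* is a triple $(d,j,e)$, where $j\in N$ and $e$ is a finite table assigning a machine number $e(r,b)$ to each guess $r$ for $d$ and each role $b$. List all instances effectively.

We reserve $\tau$-programs for the instances in order. Let $N_i$ be one more than the number of programs reserved before instance $i$. The *signatures* of instance $i$ are the numbers $\langle i,x\rangle$ with $x<N_i$. For $t=0,\dots,k$ in turn, reserve the next $N_im_t$ programs as programs of level $t$, giving $m_t$ of them to each signature. Put $B_{-1}=0$ and $B_t=w_tN_i$. Then
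$$d(p+1)\le B_t\quad\text{for every program $p$ of level $t$ of this instance.}\tag{1}$$
Let $H=1+\max_p\varphi_j(p)$, where $p$ ranges over the programs of the instance. If $H$ is undefined, these programs remain empty and the instance plays no further part.

For a signature $z$ let
$$X_t=\{q\mid B_{t-1}\le q<B_t\ \wedge\ \psi_q(0)=z\}.$$
Enumerate these sets uniformly and without repetitions. For a slot $(t,a)$, let $q(t,a)$ be the element of $X_t$ in position $a$, counting from $0$, if it exists. We suppress $i$ and $z$ in this notation.

*Lists and spent slots.* Let $f(0)=z$. A guess $r$ is *triggered* on $f$ at the least $x\ge1$, if any, such that for every role $b$ the set
$$E(r,b)=[0,H)\cap\mathrm{Left}(\mathbf M_{e(r,b)},f[x])$$
has at most $k$ elements. From now on $E(r,b)$ refers to this value of $x$.

Process the triggered guesses in order of $x$, breaking ties lexicographically. Processing $r$ has two parts.

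1. Each slot $(t,r_t)$ that has no *list* yet receives the list $A(t,r_t)=E(r,t)$.
2. The $k+1$ sets $A(t,r_t)-\bigcup_{u<t}A(u,r_u)$ are pairwise disjoint, so one of them is disjoint from $E(r,*)$. Let $t(r)$ be the least such $t$. Declare the slot $(t(r),r_{t(r)})$ *spent*.

Everything done up to $x$ is computable from $f[x]$. We can therefore speak of the triggered guesses, lists and spent slots *on a segment*. They persist on all its extensions.

*The learners.* For $r\in N^{k+1}$ and a role $b$, the machine $\mathbf L_{r,b}$ reads the signature, and hence the instance, from $f(0)$. If $r$ is a guess of that instance, it applies two rules.

- Once all of $q(0,r_0),\dots,q(k,r_k)$ have appeared, erase every other number.
- Once $r$ is triggered on $f$, let $t=b$ if $b\ne*$, and $t=t(r)$ if $b=*$. Once $q(t,r_t)$ has appeared, erase every other number.

*Definition of $\tau$ for the signature $z$.* We maintain segments $\sigma_0\subseteq\dots\subseteq\sigma_k$, all initially equal to $(z)$. Each level $t$ has a current $\tau$-program, which is kept defined exactly on $\sigma_t$. The segment $\sigma_0$ will only ever be extended.

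The *rivals of level $t$* are the $\psi$-programs $q(t,a)$ and the $\eta$-programs in the lists $A(t,a)$ on $\sigma_0$, for $a<a_t$. Over the whole construction there are at most $(k+1)a_t$ of them.

Begin stage $s$.

1. Search for $s$ steps for a level $t<k$, a rival of level $t$, and a number $v$ such that the rival's function extends $\sigma_tv$. If they are found, choose $v'$ larger than $v$ and larger than all numbers $v,v'$ used earlier in this step. Replace each of $\sigma_t,\dots,\sigma_k$ by $\sigma_tv'$. Give each level above $t$ a new current program, and skip step 2.
2. Append $0$ to $\sigma_k$. Then, for $t=k,\dots,1$, do the following if $\sigma_{t-1}\neq\sigma_t$. Let $\rho$ be the initial segment of $\sigma_t$ of length $|\sigma_{t-1}|+1$. Search for $s$ steps for a slot $(t,a)$ that is not spent on $\sigma_0$ and satisfies $\rho\subseteq\psi_{q(t,a)}$. If one is found, replace $\sigma_{t-1}$ by $\rho$.

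End stage $s$.

We claim that each rival of level $t$ is chosen at most once for that level. Suppose it is chosen with $\rho=\sigma_tv$. Immediately afterwards, $\sigma_t$ is incomparable with $\rho$, and extending $\sigma_t$ preserves this. The only other change replaces $\sigma_t$ by $\sigma v''$, where $\sigma$ is a nonempty initial segment of $\sigma_t$ and $v''$ exceeds every entry of $\rho$ after the first. Here $\sigma$ is either incomparable with $\rho$ or a proper initial segment of $\rho$. In both cases $\sigma v''$ is incomparable with $\rho$. So the rival's function never again extends $\sigma_t$, which proves the claim.

Consequently level $t$ needs at most $m_t$ programs, and $\tau$ is well defined. Moreover, the search in step 1 succeeds only finitely often. After its last success, $\sigma_k$ grows to a recursive function $g$, and each $\sigma_t$ either grows to $g$ or is eventually constant. Let $\ell$ be the least level for which $\sigma_\ell$ grows to $g$. Note that $\sigma_0\subseteq g$ at all stages.

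*Verification.* Choose $d$ with $\mathrm{MinProg}_\psi(\tau_p)<d(p+1)$ for all $p$, and choose $j$ such that $\varphi_j$ reduces $\tau$ to $\eta$. Suppose the theorem is false. Then for each guess $r$ for $d$ and each role $b$ there is a number $e(r,b)$ with
$$\mathbf{MinCoSuper}^{k+1}_\psi(\mathbf L_{r,b})\subseteq\mathbf{MinCoSuper}^k_\eta(\mathbf M_{e(r,b)}).\tag{2}$$
Let $i$ be the number of the instance $(d,j,e)$.

For fixed $t$, the sets $X_t$ of different signatures are disjoint subsets of $[0,B_t)$. Hence at most $B_t/a_t=N_i/(k+2)$ signatures have $\mathrm{card}(X_t)>a_t$. As there are only $k+1$ levels, some signature $z$ has $\mathrm{card}(X_t)\le a_t$ for all $t$. Fix this $z$, with its $g$ and $\ell$, and put
$$q^\circ=\mathrm{MinProg}_\psi(g),\qquad p^\circ=\mathrm{MinProg}_\eta(g).$$
A $\tau$-program of level $\ell$ computes $g$. Thus $p^\circ<H$ and, by (1), $q^\circ<B_\ell$. Furthermore,
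$$\text{no rival of a level $t<\ell$ computes $g$.}\tag{3}$$
Indeed, $\sigma_t$ is eventually a fixed initial segment of $g$, so such a rival would make step 1 succeed again. Every element of $X_t$ occupies a slot and is therefore a rival. It follows that $q^\circ=q(\ell,a)$ for some $a$.

We next show that the slot $(\ell,a)$ is eventually spent on $\sigma_0$. If $\ell>0$ and it is never spent, then step 2 extends $\sigma_{\ell-1}$ infinitely often, contrary to the choice of $\ell$.

Suppose $\ell=0$. For each $t\ge1$, step 2 extends $\sigma_{t-1}$ infinitely often, so it uses some slot $(t,r_t)$ infinitely often. This slot is never spent, and $q(t,r_t)$ computes $g$. Put $r_0=a$. If $r$ were not triggered on $g$, every $\mathbf L_{r,b}$ would leave exactly the programs $q(0,r_0),\dots,q(k,r_k)$, and so would $\mathbf{MinCoSuper}^{k+1}_\psi$-identify $g$. By (2), every $\mathbf M_{e(r,b)}$ would leave at most $k$ numbers on $g$, and this would trigger $r$. So $r$ is triggered on $g$, and hence eventually on $\sigma_0$. One of its slots then becomes spent, and this can only be $(0,a)$.

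In either case, then, some guess $r$ is triggered on $\sigma_0$ with $t(r)=\ell$ and $r_\ell=a$. Let $r'$ be the guess that gave $(\ell,a)$ its list. Thus $r'_\ell=a$ and $A(\ell,a)=E(r',\ell)$.

On $g$, both $\mathbf L_{r,*}$ and $\mathbf L_{r',\ell}$ leave exactly $q^\circ$. By (2), neither $\mathbf M_{e(r,*)}$ nor $\mathbf M_{e(r',\ell)}$ erases $p^\circ$ on $g$. Hence
$$p^\circ\in E(r,*)\cap A(\ell,r_\ell).$$
By the definition of $t(r)$, we have $p^\circ\in A(t,r_t)$ for some $t<\ell$. Then $p^\circ$ is a rival of level $t$ that computes $g$, contradicting (3). ■

Taking $\eta=\psi$ proves the conjecture stated after Theorem 8 of [8].

**Corollary 1** *In every Kolmogorov numbering $\psi$,*
$$\mathbf{MinCoAll}_\psi\subsetneq\mathbf{MinCoSuper}^2_\psi\subsetneq\mathbf{MinCoSuper}^3_\psi\subsetneq\cdots\subsetneq\mathbf{MinCoSuper}_\psi .$$

### 4.2 Classes Independent of the Numberings

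The following lemma extracts, from large finite families, functions whose minimal programs can be computed in all Kolmogorov numberings. It is a general form of the counting argument of Freivalds [3] and of the result of Jain [6] mentioned in the introduction. The families need not be given effectively.

**Lemma 1** *Let $\tau$ be a numbering and $p\mapsto\nu_p$ a partial recursive map into segments. Let $N_i\ge1$ tend to infinity, and let $G_i\subseteq[N_i,2N_i)$ have at least $N_i/2$ elements. Suppose that $\nu_p\subseteq\tau_p\in\mathcal R$ for all $p\in G_i$, and that for each $i$ the segments $\nu_p$, $p\in G_i$, are pairwise incomparable.*

*Then there are an infinite set $S$ and programs $p_i\in G_i$ with the following property. For every Kolmogorov numbering $\psi$ there are a partial recursive $\kappa$ and a constant $c\geq1$ such that*

(a) *$\kappa(p_i)=\mathrm{MinProg}_\psi(\tau_{p_i})$ for all $i\in S$;*

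(b) *$p/c\le\kappa(p)+1\le cp$ whenever $\kappa(p)$ is defined.*

PROOF. List all Kolmogorov numberings, noneffectively, as $\psi^0,\psi^1,\dots$. Choose $c_l$ with $\mathrm{MinProg}_{\psi^l}(\tau_p)<c_lp$ for all $p\ge1$. For fixed $l$, the sets
$$Y_l(p)=\{q<c_lp\mid\nu_p\text{ is defined and }\nu_p\subseteq\psi^l_q\}$$
are uniformly r.e. Call $p\in G_i$ *$l$-bad* if
$$\mathrm{MinProg}_{\psi^l}(\tau_p)+1\le N_i/2^{l+4}\qquad\text{or}\qquad\mathrm{card}(Y_l(p))>2^{l+5}c_l .$$
The functions $\tau_p$, $p\in G_i$, are distinct, so the first condition holds for at most $N_i/2^{l+4}$ of them. The same bound applies to the second condition, because the sets $Y_l(p)$ are disjoint subsets of $[0,2c_lN_i)$. Summing over $l$ shows that at most $N_i/4$ programs are bad for some $l$. Choose $p_i\in G_i$ that is bad for no $l$.

Let $b_l(i)$ be the position of $\mathrm{MinProg}_{\psi^l}(\tau_{p_i})$ in a uniform repetition-free enumeration of $Y_l(p_i)$. Each function $b_l$ is bounded. Hence there are infinite sets $S_0\supseteq S_1\supseteq\cdots$ such that $b_l$ is constant on $S_l$. Choose $i_0<i_1<\cdots$ with $i_l\in S_l$, and let $S=\{i_0,i_1,\dots\}$.

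For $\psi=\psi^l$, let $\kappa(p)$ be the element $q$ of $Y_l(p)$ in that constant position, provided it exists and $q+1\ge p/2^{l+5}$. Then (b) holds, and (a) holds for almost all $i\in S$. Correct the finitely many remaining values and enlarge $c$. ■

Our first application is announced in [8] (see the remark after Theorem 9 there, and Theorem 23). We include a proof for completeness. It follows the idea of Theorem 4 of that paper.

**Theorem 3** *Some class lies in $\mathbf{MinCoAll}_\psi-\mathbf{MinDecEx}_\eta$ for all Kolmogorov $\psi$ and all Gödel $\eta$.*

PROOF. Apply Lemma 1 to $\nu_p=0^p1$, $\tau_p=0^p10^\infty$ and $G_i=[2^i,2^{i+1})$. Let $\mathcal C=\{0^\infty\}\cup\{\tau_{p_i}\mid i\in S\}$.

Given $\psi$, take $\kappa$ and $c$ from the lemma. On $0^x$, erase each $q\ne\mathrm{MinProg}_\psi(0^\infty)$ with $q+1<x/c$. On $0^p1$, once $\kappa(p)$ converges, erase every other number. By (a) and (b), this machine $\mathbf{MinCoAll}_\psi$-identifies $\mathcal C$.

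A $\mathbf{MinDecEx}_\eta$-learner for $\mathcal C$ would output a number on some $0^x$. This number would bound the minimal programs of the infinitely many members of $\mathcal C$ that extend $0^x$, which is impossible. ■

The next two proofs adapt the interval constructions in Theorems 6 and 7 of [8]. The first answers the question at the end of Section 4.4 of that paper.

**Theorem 4** *Some class lies in $\mathbf{MinIncEx}_\psi-\mathbf{MinCoSuper}_\eta$ for all Kolmogorov $\psi$ and all Gödel $\eta$.*

PROOF. An *opponent* is a pair $(\mathbf M_j,\eta)$, where $\eta$ is any numbering, given by an index. Fix an effective list of all opponents. We construct a numbering $\tau$.

For each pair $(i,y)$ reserve the intervals $[2^n,2^{n+1})$ with $n=\langle\langle i,y\rangle,m\rangle$, $m\in N$. Choose $K_0,\dots,K_i$ among them as follows. $K_0$ is the one with $m=0$. Given $K_u$, let
$$H_u=1+\max\{\max(p,\varphi_y(p))\mid p\le\max K_u\}.$$
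If $u<i$, let $K_{u+1}$ be the first reserved interval with $\min K_{u+1}\ge2(i+1)H_u$.

If all of $H_0,\dots,H_i$ converge, put $Z_s=K_s$, let $\rho_0$ be the segment whose only entry is $\langle i,y\rangle$, and enter stage $0$. Programs that are never defined below remain empty.

Begin stage $s$.

1. For each $p\in Z_s$, put $\nu_p=\rho_sp$ and $\tau_p=\nu_p0^\infty$. If $s=i$, stop.
2. Search for $p\in Z_s$, $x\ge|\nu_p|$, and an unmarked opponent $(\mathbf M,\eta)$ among the first $i$, such that
$$\eta_q(x)=0\quad\text{for all }q\in[0,H_i)\cap\mathrm{Left}(\mathbf M,\tau_p[x]).\tag{4}$$
3. If the search succeeds, mark that opponent, put $\rho_{s+1}=\tau_p[x]\,1$, and enter stage $s+1$.

End stage $s$.

For each $i$ fix $y$ such that $\varphi_y$ is total and $\varphi_y(p)\ge\mathrm{MinProg}_\eta(\tau_p)$ for all $p$ and every Gödel numbering $\eta$ among the first $i$ opponents. Let $s(i)$ be the last stage entered for $(i,y)$, and let $G_i=Z_{s(i)}$.

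Take $p\in G_i$ and one of the first $i$ opponents $(\mathbf M,\eta)$, with $\eta$ a Gödel numbering. We show that $\mathbf M$ does not $\mathbf{MinCoSuper}_\eta$-identify $\tau_p$.

If the opponent was marked, with witnesses $p'$ and $x$, then $\tau_p$ extends $\tau_{p'}[x]\,1$. Its minimal $\eta$-program is below $H_i$ and has value $1$ at $x$. By (4), this program has been erased. If the opponent was never marked, then $s(i)<i$. Identification of $\tau_p$ would make (4) true for all large $x$, so the search in stage $s(i)$ would succeed.

The intervals $G_i$ are distinct, so their least elements tend to infinity. Apply Lemma 1 and put $\mathcal C=\{\tau_{p_i}\mid i\in S\}$. As $S$ is infinite, $\mathcal C\notin\mathbf{MinCoSuper}_\eta$ for every Gödel $\eta$.

Let $\psi$ be a Kolmogorov numbering, with $\kappa$ and $c$ as in the lemma. On input $f$, enumerate the values $\kappa(p)$ with $\nu_p\subseteq f$. Output the largest value found so far, or $?$ if there is none. These conjectures are nondecreasing.

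For $f=\tau_{p_i}$, every $p\neq p_i$ with $\nu_p\subseteq f$ belongs to an earlier stage for the same pair $(i,y)$, so $(i+1)p\le p_i$. If $i+1\ge c^2$ and $\kappa(p)$ is defined, then
$$\kappa(p)+1\le cp\le p_i/c\le\kappa(p_i)+1 .$$
The conjectures therefore converge to $\kappa(p_i)=\mathrm{MinProg}_\psi(f)$. The finitely many remaining members of $\mathcal C$ are recognized from $f(0)$ and handled by a table. ■

**Theorem 5** *Some class lies in $\mathbf{MinDecEx}_\psi-\mathbf{MinIncEx}_\eta$ for all Kolmogorov $\psi$ and all Gödel $\eta$.*

PROOF. Repeat the construction of Theorem 4 with $Z_s=K_{i-s}$, and with (4) replaced by
$$\mathrm{ProgSet}(\mathbf M,\tau_p[x])\text{ contains a number}\ \ge H_{i-s-1}.$$
For the resulting $\tau$, choose $y$ and define $s(i)$ as before.

Say that $(\mathbf M,\eta)$ *catches* $f$ if $\eta$ is a Gödel numbering and $\mathrm{MinProg}_\eta(f)$ is the largest element of $\mathrm{ProgSet}(\mathbf M,f)$. If a class is in $\mathbf{MinIncEx}_\eta$ for a Gödel $\eta$, then some opponent catches all its members. Let $G_i$ consist of those $p\in Z_{s(i)}$ for which none of the first $i$ opponents catches $\tau_p$.

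An opponent marked at a stage $s<s(i)$ catches no $\tau_p$ with $p\in Z_{s(i)}$. Indeed, it outputs a number $\ge H_{i-s-1}$ on $\tau_p$, whereas $\varphi_y(p)<H_{i-s-1}$.

Unmarked opponents exist only if $s(i)<i$. On the functions in question, such an opponent outputs only numbers below $H_{i-s(i)-1}$, so it catches at most that many of them. Since $\mathrm{card}(Z_{s(i)})\ge2(i+1)H_{i-s(i)-1}$ in this case, $G_i$ always contains at least half of $Z_{s(i)}$.

Lemma 1 now gives a class $\mathcal C=\{\tau_{p_i}\mid i\in S\}$ that lies outside $\mathbf{MinIncEx}_\eta$ for every Gödel $\eta$. Given a Kolmogorov $\psi$, use the learner of Theorem 4, but output the smallest value found so far. A program $p$ from an earlier stage now satisfies $p\ge(i+1)p_i$. If $i+1\ge c^2$ and $\kappa(p)$ is defined, then
$$\kappa(p)+1\ge p/c\ge cp_i\ge\kappa(p_i)+1.$$
With a table for the remaining $i$, this shows that $\mathcal C\in\mathbf{MinDecEx}_\psi$. ■

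### 4.3 A Special Kolmogorov Numbering

Theorem 24 of [8] gives a Kolmogorov numbering $\psi$ and a class in $\mathbf{MinCoSuper}_\psi$ that is outside $\mathbf{MinCoAll}_\eta$ for every Gödel $\eta$. We show that this cannot be achieved for every Kolmogorov $\psi$. The same example shows that the finite levels of Corollary 1 can exhaust **MinCoSuper**.

**Theorem 6** *There is a Kolmogorov numbering $\psi$ such that every $\mathcal C\in\mathbf{MinCoSuper}_\psi$ satisfies*

(a) *$\mathcal C\in\mathbf{MinCoSuper}^k_\psi$ for some $k$, and*

(b) *$\mathcal C\in\mathbf{MinCoAll}_\eta$ for some Kolmogorov numbering $\eta$.*

The programs of $\psi$ will carry labels. A label is a $\varphi$-program that agrees with the input until the relevant erasures are over. We arrange that the surviving programs share one label, and that this label determines the input function.

Let $\|p\|$ be the least $n$ with $p<2^n$. For $f\in\mathcal R$ let $n(f)=\|\mathrm{MinProg}_\varphi(f)\|$. The trees
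$$T_n=\{\sigma\mid(\exists p<2^n)\,[\sigma\subseteq\varphi_p]\}$$
are uniformly r.e. and increase with $n$. The width of $T_n$ is at most $2^n$, and its infinite paths are the $f\in\mathcal R$ with $n(f)\le n$.

Divide $N$ into consecutive blocks $Q_0,P_0,Q_1,P_1,\dots$ with $\mathrm{card}(Q_n)=11\cdot2^n$ and $\mathrm{card}(P_n)=2^n$. Call $\sigma$ an *$i$-event* if it is empty or if, for some $1\le j\le i$, the sets $\mathrm{Left}(\mathbf M_j,\sigma)$ and $\mathrm{Left}(\mathbf M_j,\sigma^-)$ differ on $Q_0\cup\dots\cup Q_{(i+2)^2}$. Each function has only finitely many $i$-events among its initial segments. Every $i$-event is an $(i+1)$-event.

For each $i$ we define, by recursion on $\sigma$, a value $\lambda_i(\sigma)\in[0,2^{i^2})\cup\{\infty\}$, and we designate certain segments as *starts*.

- If $\sigma$ is an $i$-event, then $\lambda_i(\sigma)=\infty$ and $\sigma$ is a start.
- Otherwise, let $\alpha$ be the longest start contained in $\sigma^-$. Look for $p<\min(\lambda_i(\sigma^-),2^{i^2})$ such that $\alpha\subseteq\varphi_p$ is confirmed within $|\sigma|$ steps. If there is one, then $\lambda_i(\sigma)$ is the least such $p$, and $\sigma$ is a start. If there is none, then $\lambda_i(\sigma)=\lambda_i(\sigma^-)$, and $\sigma$ is not a start.

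This definition is effective, uniformly in $i$.

**Lemma 2** *For all $i$, $n$ and $f\in\mathcal R$ the following hold.*

(a) *$\lambda_i(f)=\lim_x\lambda_i(f[x])$ exists. If it is a number $p$, then $\varphi_p$ extends the last $i$-event on $f$.*

(b) *If $\mathrm{MinProg}_\varphi(f)<2^{i^2}$, then $\lambda_i(f)\le\mathrm{MinProg}_\varphi(f)$.*

(c) *The widths of the sets $\{\sigma\in T_n\mid\lambda_i(\sigma)=p\}$, $p<2^n$, sum to at most $5\cdot2^n$.*

PROOF. Suppose $\lambda_i(\sigma)=p<\infty$. The longest start contained in $\sigma$ is then not an $i$-event. Let $\beta(\sigma)$ be the second longest. By construction, $\beta(\sigma)\subseteq\varphi_p$, and $\beta(\sigma)$ extends all $i$-events contained in $\sigma$.

After the last $i$-event on $f$, each start decreases $\lambda_i$. So $f$ has a last start, and (a) follows. If (b) failed, then $\mathrm{MinProg}_\varphi(f)$ would eventually cause another start.

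For (c), call a nonempty $\gamma\in T_n$ a *turn* if $\gamma^-$ has at least two immediate successors in $T_n$. A finite tree with $w$ leaves has at most $2w-2$ turns. Hence $T_n$ has fewer than $2\cdot2^n$ turns.

Take an antichain $A_p$ in each of the given sets. From each nonempty $A_p$ remove one element $\sigma_p$ for which $\beta(\sigma_p)$ is longest. This removes at most $2^n$ elements.

Let $\sigma$ be a remaining element of $A_p$. Both $\beta(\sigma)$ and $\beta(\sigma_p)$ are initial segments of $\varphi_p$, so the incomparable segments $\sigma$ and $\sigma_p$ both extend $\beta(\sigma)$. Therefore $\sigma$ contains a turn that properly extends $\beta(\sigma)$. Charge $\sigma$ to the longest turn $\gamma\subseteq\sigma$. There is at most one start $\alpha$ with $\gamma\subsetneq\alpha\subseteq\sigma$.

The segments charged to a fixed $\gamma$ are pairwise comparable, since otherwise they would contain longer turns. They therefore belong to different antichains and have different values of $\lambda_i$. Those with no start beyond $\gamma$ have the value $\lambda_i(\gamma)$. Those with one such start share it, and hence share their value. So at most two segments are charged to $\gamma$. Altogether $\sum_p\mathrm{card}(A_p)\le2^n+4\cdot2^n$. ■

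PROOF OF THEOREM 6. *Definition of $\psi$.* The programs in $P_n$ compute $\varphi_0,\dots,\varphi_{2^n-1}$. The copy of $\varphi_p$ in $P_{\|p\|}$ has index below $48\max(p,1)$. Thus $\psi$ is a Kolmogorov numbering, however the blocks $Q_n$ are filled.

Call $q\in Q_n$ *banned* if $\mathrm{Left}(\mathbf M_j,\sigma)\cap Q_n=\{q\}$ for some $1\le j\le n$ and some $\sigma\in T_{n-j}$. This is an r.e. condition. For fixed $j$, witnesses $\sigma$ for different $q$ are incomparable. Hence at most $\sum_{j=1}^n2^{n-j}<2^n$ programs in $Q_n$ are banned.

With $i=\lfloor\sqrt n\rfloor$, put
$$\mu_n(\sigma)=\begin{cases}\lambda_i(\sigma),&\text{if }\lambda_i(\sigma)<\infty;\\ \lambda_{i+1}(\sigma),&\text{otherwise.}\end{cases}$$
By Lemma 2, the limit $\mu_n(f)$ exists, and it is below $2^n$ whenever $n\ge n(f)$. Also, the widths of the sets
$$S_{n,p}=\{\sigma\in T_n\mid\mu_n(\sigma)=p\},\qquad p<2^n,$$
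sum to at most $10\cdot2^n$.

We merge compatible segments of $S_{n,p}$, much as in the usual amalgamation of programs (see [1]). Enumerate $S_{n,p}$ and maintain *threads with label $p$*, each positioned at a segment. When $\sigma$ is enumerated, proceed as follows.

- If the position of some thread extends $\sigma$, do nothing.
- Otherwise, if $\sigma$ extends the position of some thread, move that thread to $\sigma$.
- Otherwise, create a new thread at $\sigma$.

The positions always form an antichain in $S_{n,p}$. So for each $n$ at most $10\cdot2^n$ threads are created.

Each thread is carried by a previously unused program in $Q_n$. This program receives the thread's label and is defined to agree with the thread's position. When a carrier is found to be banned, it is never extended again, and an unused program takes over the thread. At most $11\cdot2^n$ programs are needed. Unused programs remain empty. This completes the definition of $\psi$.

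A thread with label $p$ that moves infinitely often traces a path $f$ of $T_n$ with $\mu_n(f)=p$. Conversely, almost all initial segments of such a path lie in $S_{n,p}$, so one of the finitely many threads traces it. Only one does, because their positions are incomparable.

Thus for each $n\ge n(f)$ exactly one program $q_n(f)\in Q_n$ computes $f$. It has label $\mu_n(f)$ and is not banned. For $n<n(f)$, no program in $Q_n\cup P_n$ computes $f$. In particular, $\mathrm{MinProg}_\psi(f)=q_{n(f)}(f)$.

*Proof of (a).* Suppose $\mathcal C\subseteq\mathbf{MinCoSuper}_\psi(\mathbf M_j)$. For $f\in\mathcal C$ put
$$U(f)=\mathrm{Left}(\mathbf M_j,f)\cap\bigcup_mQ_m .$$
Every element of $U(f)$ has the form $q_m(f)$. If $q_m(f)\in U(f)$, then $\mathrm{Left}(\mathbf M_j,\sigma)\cap Q_m=\{q_m(f)\}$ for all long $\sigma\subseteq f$. For $m\ge n(f)+j$ these segments lie in $T_{m-j}$, so $q_m(f)$ would be banned. Therefore
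$$q_{n(f)}(f)\in U(f)\subseteq\{q_m(f)\mid n(f)\le m<n(f)+j\}.\tag{5}$$
A machine that follows $\mathbf M_j$ and also erases all blocks $P_m$ proves (a) with $k=j$.

*Proof of (b).* Put $W_p=Q_{\|p\|}\cup\dots\cup Q_{\|p\|+2j}$. Define a numbering $\chi$ as follows. To compute $\chi_p(x)$, search for a segment $\nu\subseteq\varphi_p$ such that $\mathrm{Left}(\mathbf M_j,\nu)\cap W_p$ is nonempty and all $\psi$-programs in this set converge at $x$ to the same value. Output that value.

**Claim.** *Let $f\in\mathcal C$, $n=n(f)\ge j^2$ and $p=\mu_n(f)$. Then $n-j<\|p\|\le n$, all programs in $U(f)$ lie in $W_p$ and have label $p$, and $\chi_p=f$.*

Let $i=\lfloor\sqrt n\rfloor\ge j$, and let $\sigma$ be the last $i$-event on $f$. Lemma 2(a), applied to $i$ or to $i+1$, gives $\sigma\subseteq\varphi_p$. Hence $\sigma\in T_{\|p\|}$. After $\sigma$, the machine $\mathbf M_j$ erases nothing new in $Q_0\cup\dots\cup Q_{(i+2)^2}$ on $f$. In particular, $\mathrm{Left}(\mathbf M_j,\sigma)\cap Q_n=\{q_n(f)\}$. As $q_n(f)$ is not banned, $\|p\|>n-j$. We already know that $\|p\|\le n$.

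By (5) it follows that $U(f)\subseteq W_p$. Since $\|p\|+2j<(i+1)^2+2i<(i+2)^2$, we also have
$$\mathrm{Left}(\mathbf M_j,\sigma)\cap W_p=U(f).\tag{6}$$

Now let $n\le m<n+j$. Then $\lfloor\sqrt m\rfloor$ is $i$ or $i+1$. In the first case $\mu_m(f)=\mu_n(f)=p$. In the second case
$$\|p\|>n-j>(i+1)^2-2j>i^2 ,$$
so $p$ is not a value of $\lambda_i$. Therefore $p=\lambda_{i+1}(f)=\mu_m(f)$. By (5), every program in $U(f)$ has label $p$.

Finally, the sets $\mathrm{Left}(\mathbf M_j,\nu)\cap W_p$, for $\nu\subseteq\varphi_p$, form a chain under inclusion. By (6), this chain contains the nonempty set $U(f)$, all of whose elements compute $f$. So the search defining $\chi_p(x)$ terminates. Every nonempty member of the chain meets $U(f)$, so the value found is $f(x)$. This proves the claim.

Let $\mathbf M'$ erase every $p$ with $\|p\|<j^2+j$. Let it also erase $p$ once each program in $W_p$ has either been erased by $\mathbf M_j$ or received a label other than $p$. Consider $f\in\mathcal C$.

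- If $n(f)<j^2$, then $\mathbf M'$ erases everything, by (5).
- If $n(f)\geq j^2$, then by the claim only $\mu_{n(f)}(f)$ can survive. It does survive when $n(f)\ge j^2+2j$.

Hence $\mathcal F=\{f\in\mathcal C\mid\mathrm{Left}(\mathbf M',f)=\emptyset\}$ is finite. For $f\in\mathcal C-\mathcal F$ there is exactly one survivor $p(f)$, and it satisfies $\chi_{p(f)}=f$ and $\|p(f)\|\le n(f)$.

Put $\chi'_p(x)=\chi_p(x)$ if $\chi_p[x]$ is defined and $p\in\mathrm{Left}(\mathbf M',\chi_p[x])$. Otherwise leave $\chi'_p(x)$ undefined. For $f\in\mathcal C-\mathcal F$, the number $p(f)$ is the only $\chi'$-program for $f$.

Let $\eta$ begin with the members of $\mathcal F$, each listed once. Then, for $n=0,1,\dots$, let it list all $\chi'_p$ with $\|p\|=n$, followed by all $\varphi_p$ with $\|p\|=n$. The copy of $\varphi_p$ has index below $\mathrm{card}(\mathcal F)+2^{\|p\|+1}$, so $\eta$ is a Kolmogorov numbering. For $f\in\mathcal C-\mathcal F$, the minimal $\eta$-program is the copy of $\chi'_{p(f)}$, because $\|p(f)\|\le n(f)$.

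The required learner erases all copies of $\varphi$-programs. It erases the copy of $\chi'_p$ when $\mathbf M'$ erases $p$. It erases each of the first $\mathrm{card}(\mathcal F)$ programs when that program is seen to differ from the input. On every $f\in\mathcal C$ it leaves exactly $\mathrm{MinProg}_\eta(f)$. ■

## 5 A Characterization of Co-learnability in All Kolmogorov Numberings

The erasing criteria differ in each Kolmogorov numbering. Nevertheless, they agree on which classes can be learned in all of these numberings. The proof uses a version of the partial function $P$ from Theorem 25 of [8].

**Theorem 7** *A class is in $\mathbf{MinCoSuper}_\psi$ for every Kolmogorov numbering $\psi$ iff it is in $\mathbf{MinCoAll}_\eta$ for every Kolmogorov numbering $\eta$.*

PROOF. ($\Leftarrow$) This follows from Proposition 1.

($\Rightarrow$) Let $\mathcal C$ be such a class and $\eta$ a Kolmogorov numbering. Choose $\mathbf M$ with $\mathcal C\subseteq\mathbf{MinCoSuper}_\eta(\mathbf M)$. Put $\psi_{2q+1}=\eta_q$. Put $\psi_{2q}=\eta_q$ if there is a segment $\sigma\subseteq\eta_q$ with $[0,q)\subseteq\mathrm{ProgSet}(\mathbf M,\sigma)$, and let $\psi_{2q}$ be empty otherwise. The condition is r.e., so $\psi$ is a numbering. Its odd programs make it a Kolmogorov numbering.

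Let $f\in\mathcal C$ and $q=\mathrm{MinProg}_\eta(f)$. On $f$, the machine $\mathbf M$ erases all numbers below $q$ and never erases $q$. Hence $2q$ is the minimal $\psi$-program for $f$, and it is the only even one.

By hypothesis, some $\mathbf M'$ $\mathbf{MinCoSuper}_\psi$-identifies $\mathcal C$. On $f$ it leaves $2q$ and no other even number. The machine that erases $p$ whenever $\mathbf M'$ erases $2p$ therefore $\mathbf{MinCoAll}_\eta$-identifies $\mathcal C$. ■
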